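\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MS}{\mathcal{M}_{\mathcal S}^+}
\newcommand{\ran}{\operatorname{\mathsf{ran}}}
\newcommand{\Ker}{\operatorname{\mathsf{ker}}}
\newcommand{\Fix}{\operatorname{\mathsf{Fix}}}
\newcommand{\zer}{\operatorname{\mathsf{zer}}}
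\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\wk}{\rightharpoonup}

\title{On the fixed-point iterations based on degenerate metric:\\
Exact conditions for convergence in the whole space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue proved that the iterates of an operator which is averaged in a positive
semi-definite metric $\cQ$ converge weakly in the whole Hilbert space, assuming
demiclosedness and a global Lipschitz estimate from the $\cQ$--seminorm to the
norm. We determine for which metrics this estimate can be weakened or removed.
For operators that depend on $x$ only through $\cQ x$, it can be replaced by
continuity if and only if $\cQ$ is Fredholm or has finite rank, and by
boundedness on bounded sets if and only if $\cQ$ has closed range. For
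well-defined metric resolvents of maximally monotone operators and $\cQ\ne0$, it
can be removed if and only if $\cQ$ is Fredholm. We also give a necessary and
sufficient condition on an individual operator and metric for the weak
convergence of all proximal point sequences with summable errors. This condition
requires neither a closed range nor a single-valued resolvent.
\end{abstract}

\section{Introduction}
\subsection{Nonexpansive operators in a degenerate metric}
Many splitting algorithms iterate an operator $\cT$ which is averaged with
respect to a positive semi-definite metric $\cQ$ on a Hilbert space $\cH$. The
main example is the metric resolvent $\cT=(\cA+\cQ)^{-1}\cQ$ of a maximally
monotone operator $\cA$ \cite{BS,BCLN,Xue}. The Fej\'er argument controls only
the seminorm $\|\cdot\|_\cQ$, so convergence in $\cH$ needs further information.
The main theorem of Xue \cite[Sect.~3.2]{Xue} gives weak convergence of
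$x^{k+1}=\cT x^k$ to a fixed point, provided that one exists, that $\cI-\cT$ is
demiclosed\footnote{In \cite{Xue} demiclosedness is stated for $\cT$ and applied
to $\cI-\cT$. We use the form that is applied.}, and that
\begin{equation}\label{lip}
\|\cT x-\cT x'\|\le L\|x-x'\|_\cQ\qquad\text{for all }x,x'.
\end{equation}

The subsequent work has concentrated on resolvents. Bredies, Chenchene, Lorenz
and Naldi \cite[Corollary~2.10]{BCLN} obtain weak convergence when
$(\cA+\cQ)^{-1}$ is Lipschitz continuous. For $\cQ$ with closed range, Xue and
Zhang \cite{XZ} prove convergence of the components in $\ran\cQ$, and of the
whole sequence under additional conditions. Also for closed range, Alcantara
\cite[Theorem~4.10]{Alc} treats nonmonotone $\cA$ under the assumption that the
resolvent is bounded on bounded sets (`bounded recovery').

More is known in finite dimension. There, Evens, Pas, Latafat and Patrinos
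\cite{EPLP} work with a continuous resolvent, and Ha \cite{Ha} with the
condition $0\in\inte\ran\cA$. Li, Rockafellar and Sun \cite{LRS} have recently
shown that a single nonempty bounded value of the resolvent already forces the
iterates to be bounded.

\subsection{Motivations and contributions}
The conditions just listed are sufficient ones. They leave open whether
regularity of $\cT$ is really needed in infinite dimension, and how much of it.
We show that the answer is determined by the metric. Keep the other hypotheses
of \cite{Xue}, and retain from \eqref{lip} only that $\cT x$ is determined by
$\cQ x$. For a self-adjoint positive semi-definite $\cQ\neq0$,
Theorem~\ref{t_class} gives the following classification.
\begin{center}
\begin{tabular}{ll}
\toprule
Hypothesis replacing \eqref{lip} & Convergence always holds if and only if\\
\midrule
$\cT$ is bounded on bounded sets & $\ran\cQ$ is closed\\
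$\cT$ is continuous & $\cQ$ is Fredholm or has finite rank\\
$\cT$ is a well-defined metric resolvent & $\cQ$ is Fredholm\\
\bottomrule
\end{tabular}
\end{center}
The same theorem shows that, when \eqref{lip} is kept and $\Ker\cQ\ne\{0\}$,
demiclosedness can be dropped if and only if $\cQ$ is compact.

Sect.~\ref{s_fixed} proves the convergence theorem for general averaged
operators, which contains the theorem of \cite{Xue}. Its main point is that for
a Fredholm metric, continuity alone forces the orbit to be bounded, although the
orbit need not be relatively compact.

Sect.~\ref{s_res} considers an individual pair $(\cA,\cQ)$, with no restriction
on the kernel or the range of $\cQ$ and with a possibly set-valued resolvent.
Theorem~\ref{t_res} states that all proximal point sequences with summable
errors converge weakly \emph{if and only if} the convex cone generated by
$\ran\cA\cup\ran\sqrt\cQ$ is $\cH$ and $\cQ$ is injective on $\zer\cA$.

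Sect.~\ref{s_sharp} constructs divergent iterations for \emph{every} metric
excluded by the table. All of them come from maximally monotone operators. In
particular, for every nonzero non-Fredholm metric there is a smooth strictly
convex function with a minimizer whose proximal iterates are well defined and
tend to infinity at any prescribed speed. Sect.~\ref{s_admm} applies
Theorem~\ref{t_res} to the alternating direction method of multipliers (ADMM).

\subsection{Notations}
The space $\cH$ is a real Hilbert space, and $\MS$ is the class of bounded,
self-adjoint, positive semi-definite operators on it. Unless stated otherwise,
$\cQ\in\MS$ and $\|x\|_\cQ=\|\sqrt\cQ x\|$. We write $\cP_E$ for the orthogonal
projection onto a closed subspace $E$, and put $N=\Ker\cQ$ and
$\cP=\cI-\cP_N$. The metric is \emph{Fredholm} if $\ran\cQ$ is closed and
$\dim N<\infty$. If $\ran\cQ$ is closed, $\|\cdot\|_\cQ$ is equivalent to
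$\|\cP\cdot\|$. Weak convergence is denoted by $\wk$, and $t^+=\max\{t,0\}$.

We use the following standard results from \cite{BC}. The graph of a maximally
monotone operator $\cA$ is sequentially closed in
$\cH_{\rm weak}\times\cH_{\rm strong}$. Adding a continuous, everywhere defined
monotone operator preserves maximality. For $\eta>0$, $(\cA+\eta\cI)^{-1}$ is
single-valued on all of $\cH$ (Minty). If $J$ is nonexpansive on a closed convex
set, then $\cI-J$ is demiclosed (Browder).

\section{The fixed-point iterations without the Lipschitz condition}
\label{s_fixed}
\subsection{Assumptions}
\begin{assumption}\label{a_T}
The set $D\subset\cH$ is weakly sequentially closed, and $\cT:D\to\cH$ and
$\cR=\cI-\cT$ satisfy the following.

{\rm(i)} $\cT$ is $\cQ$--based $\alpha$--averaged for some
$\alpha\in\,]0,1[$, that is,
\[
\|\cT x-\cT x'\|_\cQ^2+\tfrac{1-\alpha}{\alpha}\|\cR x-\cR x'\|_\cQ^2
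\le\|x-x'\|_\cQ^2\qquad(x,x'\in D).
\]

{\rm(ii)} $\Fix\cT\ne\emptyset$.

{\rm(iii)} If $v^k\in D$, $v^k\wk v$ and $\cR v^k\to0$, then $v\in\Fix\cT$.

{\rm(iv)} If $x,x'\in D$ and $\cQ x=\cQ x'$, then $\cT x=\cT x'$.
\end{assumption}

\begin{remark}
Items (i)--(iii) are taken from \cite{Xue}. Item (iv) follows from \eqref{lip},
and it makes $\cQ$ injective on $\Fix\cT$. It cannot simply be omitted: take
$\cQ(u,v)=(u,0)$ and $\cT(u,v)=(u/2,2v)$ on $\R^2$.
\end{remark}

Expanding the first square shows that (i) is equivalent to
\begin{equation}\label{coco}
\ip{\cQ(x-x')}{\cR x-\cR x'}\ge\tfrac1{2\alpha}\|\cR x-\cR x'\|_\cQ^2 .
\end{equation}

\subsection{Banach--Picard and Krasnosel'ski\u{\i}--Mann iterations}
All our iterations have the form
\begin{equation}\label{km}
x^{k+1}=x^k+\gamma_k(y^k-x^k),\qquad 0<\inf_k\gamma_k\le\sup_k\gamma_k<2 .
\end{equation}
The Banach--Picard iteration is the case $y^k=\cT x^k$, $\gamma_k=1$. Put
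$\rho=\sup_k|1-\gamma_k|<1$. We shall use repeatedly that a nonnegative sequence
with $t_{k+1}\le\rho t_k+\delta_k$ is bounded, null or summable whenever
$\{\delta_k\}$ is. The first lemma is Opial's argument \cite{Opial} in the
degenerate form used in \cite{Xue,BCLN}.

\begin{lemma}\label{l_opial}
Let \eqref{km} hold, and let $\cQ$ be injective on $Z\subset\cH$. Suppose that
$\|x^k-z\|_\cQ$ converges for each $z\in Z$, that $\|x^k-y^k\|_\cQ\to0$, and
that $\{y^k\}$ is bounded with all its weak cluster points in $Z$. Then
$\{x^k\}$ and $\{y^k\}$ converge weakly to the same point of $Z$.
\end{lemma}
\begin{proof}
Let $z,z'$ be weak cluster points of $\{y^k\}$. Both $\|y^k-z\|_\cQ^2$ and
$\|y^k-z'\|_\cQ^2$ converge, hence so does $\ip{y^k}{\cQ(z-z')}$. Taking the
limit along the two subsequences gives $\|z-z'\|_\cQ=0$, so $z=z'$. Thus
$y^k\wk z$. For each $h\in\cH$,
$|\ip{x^{k+1}-z}{h}|\le\rho|\ip{x^k-z}{h}|+2|\ip{y^k-z}{h}|$, and so
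$x^k\wk z$.
\end{proof}

\begin{theorem}[Weak convergence in $\cH$]\label{t_fixed}
Let Assumption~\ref{a_T} hold, and let $\{x^k\}\subset D$ satisfy \eqref{km}
with $y^k=\cT x^k$ and $\sup_k\gamma_k<1/\alpha$. Then $\{x^k\}$ converges
weakly to a fixed point of $\cT$ in each of the following cases.

{\rm(a)} $\|\cT x-\cT x'\|\le\omega(\|x-x'\|_\cQ)$ on $D$, where
$\omega:[0,\infty[\,\to[0,\infty[$ is nondecreasing and $\omega(t)\to0$ as
$t\downarrow0$.

{\rm(b)} $\ran\cQ$ is closed, $D+N=D$, and $\cT$ is bounded on bounded sets.

{\rm(c)} $\cQ$ is Fredholm or has finite rank, $D$ is convex, $D+N=D$, and
$\cT$ is norm-to-weak continuous.
\end{theorem}
\begin{proof}
For $z\in\Fix\cT$, \eqref{coco} gives
\begin{equation}\label{fejer}
\|x^{k+1}-z\|_\cQ^2\le\|x^k-z\|_\cQ^2
-\gamma_k(\tfrac1\alpha-\gamma_k)\|x^k-y^k\|_\cQ^2 .
\end{equation}
Hence $\|x^k-z\|_\cQ$ is nonincreasing and $\|x^k-y^k\|_\cQ\to0$. By
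Lemma~\ref{l_opial}, it remains to show that $\{y^k\}$ is bounded and that its
weak cluster points are fixed points.

(a) We have $\|y^k-z\|\le\omega(\|x^0-z\|_\cQ)$ and
\[
\|x^{k+1}-y^{k+1}\|\le\rho\|x^k-y^k\|+\omega(2\|x^k-y^k\|_\cQ).
\]
Thus $x^k-y^k\to0$, and Assumption~\ref{a_T}-(iii) applies.

(b) We first show, using only that $\ran\cQ$ is closed and $D+N=D$, that
\begin{equation}\label{closed}
v^k\in D,\quad\|\cR v^k\|_\cQ\to0,\quad\cT v^k\wk y
\quad\Longrightarrow\quad y\in\Fix\cT .
\end{equation}
The point $\tilde v^k=\cP v^k+\cP_N\cT v^k$ lies in $D$, and
$\cT\tilde v^k=\cT v^k$ by Assumption~\ref{a_T}-(iv). Hence
$\cR\tilde v^k=\cP\cR v^k\to0$ and $\tilde v^k\wk y$, which proves
\eqref{closed}. In particular, the weak cluster points of $\{y^k\}$ are fixed
points. The sequence $u^k=\cP x^k$ is bounded, lies in $D_0=D\cap\ran\cQ$, and
satisfies $y^k=\cT u^k$. So $\{y^k\}$ is bounded.

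(c) The range is closed, so \eqref{closed} and the properties of $u^k$ remain
valid, and only the boundedness of $\{y^k\}$ is at issue. If $\cQ$ has finite
rank, $\{u^k\}$ lies in a compact subset of $D_0$. The image of this subset
under $\cT$ is weakly compact, hence bounded.

Let $\cQ$ be Fredholm. Since $\{\cP y^k\}$ is bounded, we may suppose for a
contradiction that, along a subsequence, $\|\cP_Ny^k\|\to\infty$ and
$u^k\wk u\in D_0$. The map $\cP\cT$ is nonexpansive on the closed convex subset
$D_0$ of the Hilbert space $(\ran\cQ,\|\cdot\|_\cQ)$, and
$\|\cR u^k\|_\cQ=\|x^k-y^k\|_\cQ\to0$. Browder's principle gives
$\cP\cT u=u$. Consequently $z=\cT u$ belongs to $u+N\subset D$, and $\cT z=z$.

As $\dim N<\infty$, the function
$t\mapsto\|\cP_N(\cT(u+t(u^k-u))-z)\|$ is continuous on $[0,1]$. It vanishes at
$0$, and for large $k$ it exceeds $1$ at $1$. Choose $t_k\in\,]0,1[$ such that
$v^k=u+t_k(u^k-u)$ satisfies
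\[
\|\cP_N(\cT v^k-z)\|=1 .
\]
Apply \eqref{coco} first to $(v^k,u)$, noting that $\cQ\cR u=0$, and then to
$(u^k,v^k)$. This yields
\[
\tfrac1{2\alpha}\|\cR v^k\|_\cQ^2\le t_k\ip{\cQ(u^k-u)}{\cR v^k}
\le t_k\ip{\cQ(u^k-u)}{\cR u^k}\to0 .
\]
Since $v^k\wk u$, we obtain $\cP\cT v^k\wk u=\cP z$. Along a further
subsequence, $\cP_N(\cT v^k-z)\to d$ with $d\in N$ and $\|d\|=1$. Thus
$\cT v^k\wk z+d$, and $z+d\in\Fix\cT$ by \eqref{closed}. But
$\cT(z+d)=\cT z=z$, a contradiction.
\end{proof}

\begin{remark}
The theorem of \cite{Xue} is case (a) with $\omega(t)=Lt$ and $\gamma_k=1$, and
the proof of (a) is essentially the one given there. Case (b) is the counterpart
for averaged operators of the bounded recovery result in \cite{Alc}. The new
case is (c) for Fredholm metrics, where no bound on $\cT$ is assumed and none is
supplied by compactness.
\end{remark}

\section{The metric resolvent}\label{s_res}
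\subsection{Basic properties}
\begin{assumption}\label{a_A}
$\cA:\cH\to2^\cH$ is maximally monotone and $\zer\cA\ne\emptyset$.
\end{assumption}

Following \cite{BCLN}, we call $(\cA,\cQ)$ \emph{admissible} if
$\cT=(\cA+\cQ)^{-1}\cQ$ is single-valued and defined on all of $\cH$. In that
case $\cT$ satisfies Assumption~\ref{a_T} with $D=\cH$, $\alpha=1/2$ and
$\Fix\cT=\zer\cA$. Indeed, $\cQ\cR x\in\cA(\cT x)$, so (i) follows from
monotonicity and (iii) from the closedness of $\gra\cA$, while (iv) is clear.
Admissibility is not assumed in this section unless stated.

Define the convex cone
\[
K(\cA,\cQ)=\Big\{\sum_{i=1}^m t_ia_i+\sqrt\cQ\,w:\
m\ge1,\ t_i\ge0,\ a_i\in\ran\cA,\ w\in\cH\Big\}.
\]
No closure is taken. The next lemma uses the uniform boundedness technique of
Brezis and Haraux \cite{BH}. A related finite-dimensional estimate is
\cite[Theorem~3.6]{LRS}.

\begin{lemma}\label{l_growth}
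Under Assumption~\ref{a_A}, the following are equivalent.

{\rm(i)} $K(\cA,\cQ)=\cH$.

{\rm(ii)} There are $\delta,C>0$ such that, for all $w\in\cH$ and
$\|e\|\le\delta$, the set $(\cA+\cQ)^{-1}(\sqrt\cQ\,w+e)$ is nonempty and each
of its elements $y$ satisfies $\|y\|\le C(1+\|w\|^2)$.

{\rm(iii)} $0\in\inte\ran(\cA+\cQ)$.
\end{lemma}
\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) because
$\ran(\cA+\cQ)\subset K(\cA,\cQ)$. Assume (i). Replacing $\cA$ by
$\cA(\cdot+z)$ with $z\in\zer\cA$ only translates $y$ and $w$. So we may suppose
that $0\in\cA0$, and then $\ip yb\ge0$ for $(y,b)\in\gra\cA$.

Write a given $h\in\cH$ as $\sum_it_ia_i+\sqrt\cQ\,w'$ with $t_i\ge0$ and
$a_i\in\cA z_i$. For every $(y,b)\in\gra\cA$, monotonicity gives
\[
\ip yh\le\sum_it_i\big(\ip yb-\ip{z_i}b+\ip{z_i}{a_i}\big)+\|w'\|\,\|y\|_\cQ .
\]
Hence the vectors $y/(1+\|y\|_\cQ+\|b\|+\ip yb)$ form a weakly bounded set. By
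the uniform boundedness principle there is $c>0$ with
\begin{equation}\label{apriori}
\|y\|\le c\big(1+\|y\|_\cQ+\|b\|+\ip yb\big)\qquad\text{for all }(y,b)\in\gra\cA .
\end{equation}

Put $\delta=1/(4c)$ and $q=\|\sqrt\cQ\|$. Let $\|e\|\le\delta$,
$0\le\eta\le\delta$ and $\sqrt\cQ\,w+e\in(\cA+\cQ+\eta\cI)y$. Then
$b=\sqrt\cQ\,w+e-\cQ y-\eta y\in\cA y$ satisfies
\[
\|b\|\le q\|w\|+q\|y\|_\cQ+\delta+\delta\|y\|,\qquad
\ip yb\le\tfrac12\|w\|^2-\tfrac12\|y\|_\cQ^2+\delta\|y\| .
\]
Insert these bounds into \eqref{apriori} and use
$(1+q)t-t^2/2\le(1+q)^2/2$. We get
\[
\tfrac12\|y\|\le c\big(1+\delta+\tfrac12(1+q)^2+q\|w\|+\tfrac12\|w\|^2\big).
\]
For $\eta=0$ this is the required bound. For $\eta>0$ a solution $y_\eta$ exists
by Minty's theorem, and it is bounded uniformly in $\eta$. As $\eta\downarrow0$,
any weak cluster point of $y_\eta$ solves the inclusion with $\eta=0$, by the
closedness of $\gra(\cA+\cQ)$.
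\end{proof}

\subsection{A necessary and sufficient condition for convergence}
A \emph{proximal sequence} for $(\cA,\cQ)$ is a sequence $\{x^k\}$ satisfying
\eqref{km} with
\begin{equation}\label{ppa}
y^k\in(\cA+\cQ)^{-1}(\cQ x^k+e^k),\qquad\sum_k\|e^k\|<\infty .
\end{equation}
The starting point and the selections are arbitrary, and the errors need not lie
in $\ran\cQ$.

\begin{theorem}[Exact convergence criterion]\label{t_res}
Let Assumption~\ref{a_A} hold, and fix parameters $\{\gamma_k\}$ as in
\eqref{km}.

{\rm(i)} All proximal sequences are bounded if and only if $K(\cA,\cQ)=\cH$. In
that case there is $\delta>0$ such that the inclusion in \eqref{ppa} is solvable
for every $x^k$ whenever $\|e^k\|\le\delta$.

{\rm(ii)} All proximal sequences converge weakly if and only if
$K(\cA,\cQ)=\cH$ and $\cQ$ is injective on $\zer\cA$. In that case $\{x^k\}$ and
$\{y^k\}$ have the same weak limit, which is a zero of $\cA$.
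\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $K(\cA,\cQ)=\cH$. Solvability is part of
Lemma~\ref{l_growth}. Fix $z\in\zer\cA$ and put $a_k=1+\|x^k-z\|_\cQ^2$. Since
$\cQ(x^k-y^k)+e^k\in\cA y^k$, we have
$\ip{\cQ(y^k-x^k)}{y^k-z}\le\ip{e^k}{y^k-z}$. Therefore
\begin{align*}
a_{k+1}&=a_k+2\gamma_k\ip{\cQ(y^k-x^k)}{y^k-z}
-\gamma_k(2-\gamma_k)\|x^k-y^k\|_\cQ^2\\
&\le a_k+4\|e^k\|\,\|y^k-z\|-\gamma_k(2-\gamma_k)\|x^k-y^k\|_\cQ^2 .
\end{align*}
For large $k$ we have $\|e^k\|\le\delta$, and Lemma~\ref{l_growth} with
$w=\sqrt\cQ\,x^k$ gives $\|y^k-z\|\le C'a_k$, with $C'$ independent of $k$.
Hence
\[
a_{k+1}\le(1+4C'\|e^k\|)\,a_k-\gamma_k(2-\gamma_k)\|x^k-y^k\|_\cQ^2 .
\]
As the errors are summable, $\{a_k\}$ converges and $\|x^k-y^k\|_\cQ\to0$. Thus
$\{y^k\}$ is bounded, and so is $\{x^k\}$, because
$\|x^{k+1}\|\le\rho\|x^k\|+2\|y^k\|$. Moreover $\cQ(x^k-y^k)+e^k\to0$, so the
weak cluster points of $\{y^k\}$ are zeros of $\cA$. If $\cQ$ is injective on
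$\zer\cA$, Lemma~\ref{l_opial} gives the weak convergence.

\emph{Necessity of the cone condition.} After a translation, $0\in\cA0$. Let
$h\notin K(\cA,\cQ)$ and fix $k\ge0$. Choose a positive multiple $p$ of $h$ with
$2(k+1)\|p\|\le4^{-k}$, and put $y(\eta)=(\cA+\cQ+\eta\cI)^{-1}p$ for $\eta>0$.
Monotonicity gives
\[
\eta\|y(\eta)\|\le\|p\|,\qquad
\eta\|y(\eta)-y(\eta')\|\le|\eta-\eta'|\,\|y(\eta')\| .
\]
So $y(\cdot)$ is continuous and tends to $0$ as $\eta\to\infty$. Also
$\|y(\eta)\|\to\infty$ as $\eta\downarrow0$, since otherwise a weak cluster
point would give $p\in\ran(\cA+\cQ)\subset K(\cA,\cQ)$. We can therefore choose
$\eta$ such that $y^k=y(\eta)$ has norm $k+1$. The vector
$b^k=p-\eta y^k\in(\cA+\cQ)y^k$ satisfies
\[
\|b^k\|\le2\|p\|\le4^{-k},\qquad\|y^k\|_\cQ^2\le\ip{b^k}{y^k}\le4^{-k}.
\]
Define $\{x^k\}$ by \eqref{km} with $x^0=0$. From
$\|x^{k+1}\|_\cQ\le\rho\|x^k\|_\cQ+2^{1-k}$ we see that
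$\sum_k\|x^k\|_\cQ<\infty$. Thus \eqref{ppa} holds with $e^k=b^k-\cQ x^k$. But
\begin{equation}\label{back}
y^k=x^k+(x^{k+1}-x^k)/\gamma_k
\end{equation}
is unbounded, so $\{x^k\}$ is unbounded. In particular, it does not converge
weakly.

\emph{Necessity of injectivity.} Let $z\ne z'$ be zeros with $\cQ z=\cQ z'$.
Start at $x^0=z$ and let $y^k$ alternate between $z$ and $z'$. Then
$\cQ x^k=\cQ z$ for all $k$, so \eqref{ppa} holds with $e^k=0$. By \eqref{back},
weak convergence of $\{x^k\}$ would imply that of $\{y^k\}$, which is false.
\end{proof}

\begin{remark}
The cone condition holds if $0\in\inte\ran\cA$, as in \cite{Ha}. It also holds
if $\cA+\cQ$ is surjective. Since admissibility makes $\cQ$ injective on
$\zer\cA$, the Lipschitz continuity of $(\cA+\cQ)^{-1}$ in
\cite[Corollary~2.10]{BCLN} can be replaced, for parameters as in \eqref{km}, by
the requirement that its domain be a neighborhood of $0$.
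\end{remark}

\begin{remark}
The cone condition does not imply \eqref{lip}, and the exponent $2$ in
Lemma~\ref{l_growth} is optimal. Let $\cH=U\times\R$ and
$\cQ(u,v)=(\cQ_0u,0)$, with any nonzero self-adjoint positive semi-definite
$\cQ_0$. Let $\cA=\partial f$, where
$f(u,v)=\max\{v,2\|u\|^2-v\}=\|u\|^2+|v-\|u\|^2|$. This function is coercive, so
$0\in\inte\ran\cA$. Yet $\cT(u,v)=(p,\|p\|^2)$ with
$p=(2\cI+\cQ_0)^{-1}\cQ_0u$.
\end{remark}

For a Fredholm metric the cone condition can be checked at one point. The proof
is the recession argument of \cite[Lemma~3.5 and Theorem~3.6]{LRS}.

\begin{corollary}\label{c_fred}
Let Assumption~\ref{a_A} hold and let $\cQ$ be Fredholm. If
$(\cA+\cQ)^{-1}\cQ\bar x$ is nonempty and bounded for some $\bar x$, then
$K(\cA,\cQ)=\cH$. In particular, if $(\cA,\cQ)$ is admissible, every proximal
sequence converges weakly to a zero of $\cA$.
\end{corollary}
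\begin{proof}
The convex cone $K=K(\cA,\cQ)$ contains $\ran\cQ=N^\perp$, so
$K=N^\perp+(K\cap N)$. If $K\ne\cH$, then $K\cap N$ is a proper convex subcone
of the finite-dimensional space $N$. Hence some $d\in N\setminus\{0\}$ satisfies
$\ip da\le0$ for all $a\in K$. Let $y\in(\cA+\cQ)^{-1}\cQ\bar x$ and
$b=\cQ(\bar x-y)\in\cA y$. For $t\ge0$ and $(z,a)\in\gra\cA$,
\[
\ip{y+td-z}{b-a}=\ip{y-z}{b-a}-t\ip da\ge0 .
\]
By maximality $b\in\cA(y+td)$. So $y+td\in(\cA+\cQ)^{-1}\cQ\bar x$ for all
$t\ge0$, a contradiction. The last assertion follows from
Theorem~\ref{t_res}.
\end{proof}

\section{The exact conditions on the metric}\label{s_sharp}
In this section $D=\cH$, and an \emph{orbit} is an exact Banach--Picard sequence
$x^k=\cT^kx^0$.

\subsection{Three divergent iterations}
\begin{proposition}[Non-Fredholm metric]\label{p_smooth}
Let $\cQ\in\MS$ be nonzero and not Fredholm, and let $\{M_k\}$ be any
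nondecreasing positive sequence. There is a strictly convex $C^2$ function
$f:\cH\to\R$, with Lipschitz gradient and minimizer $0$, such that
$(\nabla f,\cQ)$ is admissible and every orbit starting outside a certain closed
hyperplane satisfies $\|x^k\|\ge M_k$ for all large $k$.
\end{proposition}
\begin{proof}
\emph{Step 1: construction.} For $n\ge1$ choose a smooth $\phi_n:\R\to\R$ which
vanishes unless $2^{-n-1}\le|s|\le2^{-n+2}$, and which equals $M_{2n}+2$ when
$2^{-n}\le|s|\le2^{-n+1}$. Choose $\varepsilon_n>0$ with
\begin{equation}\label{eps}
\varepsilon_n\big(1+\|\phi_n\|_\infty+\|\phi_n'\|_\infty^2
+\|\phi_n''\|_\infty\big)\le2^{-n-1}.
\end{equation}
Fix $d_0$ with $\|d_0\|_\cQ=1$, and put $s(x)=\ip{\cQ d_0}x$ and
$W=\{x:s(x)=0\}$. Since $\cQ$ is not Fredholm, $\|\cdot\|_\cQ$ has infimum $0$
on the unit sphere of every closed subspace of finite codimension. We can thus
choose inductively an orthonormal sequence $\{d_n\}_{n\ge1}$ in $W$ with
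$\|d_n\|_\cQ\le2^{-n}\varepsilon_n$. Every $y\in\cH$ has a unique decomposition
\[
y=s\,d_0+\sum_{n\ge1}w_nd_n+w_\perp,\qquad s=s(y),
\]
where $w_\perp\in W$ is orthogonal to all $d_n$, $n\ge1$. The expression
$(s^2+\sum_nw_n^2+\|w_\perp\|^2)^{1/2}$ is an equivalent norm on $\cH$. With
$\psi(t)=\sqrt{1+t^2}-1$, define
\[
f(y)=\tfrac12s^2+\tfrac12\|w_\perp\|^2
+\sum_{n\ge1}\varepsilon_n\psi\big(w_n-\phi_n(s)\big).
\]
We have $|\psi'|\le1$ and $0<\psi''\le1$. By \eqref{eps}, the series and its
first two derivatives converge uniformly on bounded sets, and $f$ has a bounded
Hessian. Its second derivative in a direction with coordinates
$(\sigma,(h_n),h_\perp)$ is
\[
\sigma^2+\|h_\perp\|^2+\sum_n\varepsilon_n
\big[\psi''\cdot(h_n-\phi_n'\sigma)^2-\psi'\phi_n''\sigma^2\big]
\ge\tfrac12\sigma^2+\|h_\perp\|^2
+\sum_n\varepsilon_n\psi''\cdot(h_n-\phi_n'\sigma)^2 ,
\]
which is positive for a nonzero direction. So $f$ is strictly convex, and
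$f\ge0=f(0)$.

\emph{Step 2: estimates for one step.} Fix $x\in\cH$ and $r\ge\|x\|_\cQ$. For
$\eta\ge0$, suppose that $y$, with coordinates $(s,(w_n),w_\perp)$, minimizes
\[
F_\eta(y)=f(y)+\tfrac12\|y-x\|_\cQ^2+\tfrac\eta2\sum_nw_n^2 .
\]
Comparison with $0$ gives $f(y)\le r^2/2$ and $\|y-x\|_\cQ\le r$. Stationarity
in the direction $d_0$ reads
$2s-s(x)=\sum_n\varepsilon_n\psi'(w_n-\phi_n(s))\phi_n'(s)$. Since
$|\phi_n'(s)|\le\|\phi_n''\|_\infty|s|$, the right side has modulus at most
$|s|/2$. Hence
\begin{equation}\label{s}
\tfrac25|s(x)|\le|s|\le\tfrac23|s(x)| .
\end{equation}
Stationarity in the direction $d_n$ gives
\[
\big|\varepsilon_n\psi'(w_n-\phi_n(s))+\eta w_n\big|
=|\ip{\cQ(x-y)}{d_n}|\le r2^{-n}\varepsilon_n .
\]
If $|w_n|>|\phi_n(s)|$, the two terms on the left have the same sign. Also,
$|\psi'(t)|\le1/2$ implies $|t|\le2|\psi'(t)|$. For all $n$ with
$r2^{-n}\le1/2$ we deduce
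\begin{equation}\label{w}
|w_n|\le|\phi_n(s)|+r2^{1-n},\qquad\text{and}\qquad
|w_n-\phi_n(s)|\le1\quad\text{if }\eta=0 .
\end{equation}

\emph{Step 3: admissibility.} For $\eta>0$, $F_\eta$ is coercive and has a
minimizer $y_\eta$. The bound $f(y_\eta)\le r^2/2$ controls $s$, $w_\perp$ and
each individual $w_n$, uniformly in $\eta$. By \eqref{s}, either $s=0$ for all
$\eta$, or $|s|$ is bounded away from $0$. In both cases $\phi_n(s)=0$ beyond an
index independent of $\eta$. Thus \eqref{w} shows that $\{y_\eta\}$ is bounded.
By weak lower semicontinuity, a weak cluster point as $\eta\downarrow0$
minimizes $F_0$. The minimizer is unique by strict convexity, and it is the only
element of $(\nabla f+\cQ)^{-1}\cQ x$.

\emph{Step 4: divergence.} Let $x^0\notin W$ and $r=\|x^0\|_\cQ$. By
\eqref{fejer}, $\|x^k\|_\cQ\le r$ for all $k$. By \eqref{s},
$0<|s(x^k)|\le(2/3)^k|s(x^0)|$. For large $k$ choose $n$ with
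$2^{-n}\le|s(x^k)|\le2^{-n+1}$. Since $2/3<2^{-1/2}$, eventually $2n\ge k$. Then
\eqref{w} yields, for all large $k$,
\[
\|x^k\|\ge\ip{x^k}{d_n}\ge(M_{2n}+2)-1-|s(x^k)|\,\|d_0\|\ge M_k .\qedhere
\]
\end{proof}

\begin{proposition}[Non-closed range]\label{p_linear}
If $\ran\cQ$ is not closed, there is a maximally monotone $\cA$ with linear
graph such that $(\cA,\cQ)$ is admissible, $\cT$ is a bounded linear operator,
and some orbit is unbounded.
\end{proposition}
\begin{proof}
Here $0$ is an accumulation point of the spectrum of $\cQ$. Choose positive
spectral values $\lambda_j$, $j\ge1$, with $\lambda_{j+1}\le\lambda_j/(4j)$.
Choose unit vectors $d_j$ in the spectral subspaces of the disjoint intervals
$]\lambda_j/2,2\lambda_j[$. These subspaces are mutually orthogonal and
invariant under $\cQ$. With $q_j=\|d_j\|_\cQ^2$ we have $\|\cQ d_j\|\le4q_j$ and
$q_{j+1}/q_j\le1/j$. By Bessel's inequality, the numbers
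$\pi_j(x)=\ip x{\cQ d_j}/q_j$ satisfy $\sum_j\pi_j(x)^2\le16\|x\|^2$. On the
closed span $E$ of the $d_j$ they are the coordinates in this basis.

Define a bounded skew operator $B$ on $E$ by $Bd_{2n-1}=-q_{2n}d_{2n}$ and
$Bd_{2n}=q_{2n}d_{2n-1}$. Put
\begin{equation}\label{compress}
\cA y=By+E^\perp\quad(y\in E),\qquad\cA y=\emptyset\quad(y\notin E).
\end{equation}
This is the sum of $B\cP_E$ and the normal cone of $E$, so it is maximally
monotone, and $0\in\cA0$. Let $\theta_n=(q_{2n}/q_{2n-1})^{1/2}$, so that
$\theta_n\le1$ and $\theta_n\to0$. The inclusion $\cQ(x-y)\in\cA y$ means that
$y=\sum_jy_jd_j\in E$ and
\[
\pi_{2n-1}(x)=y_{2n-1}+\theta_n^2y_{2n},\qquad
\pi_{2n}(x)=y_{2n}-y_{2n-1}\qquad(n\ge1).
\]
These $2\times2$ systems have determinant $1+\theta_n^2$ and uniformly bounded
inverses. So the pair is admissible and $\cT$ is bounded and linear. In complex
notation they read
\[
\pi_{2n-1}(x)+\mathrm i\theta_n\pi_{2n}(x)
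=(1-\mathrm i\theta_n)(y_{2n-1}+\mathrm i\theta_ny_{2n}).
\]
Consequently
\[
\theta_n\ip{\cT^kd_{2n-1}}{d_{2n}}=(1+\theta_n^2)^{-k/2}\sin(k\arctan\theta_n).
\]
For $k=\lfloor1/\theta_n\rfloor$ the right side tends to $\sin1$ as
$n\to\infty$. Hence $\sup_k\|\cT^k\|=\infty$, and the uniform boundedness
principle gives an unbounded orbit.
\end{proof}

The third construction starts from G\"uler's proximal point sequence in $\ell^2$
which converges weakly but not strongly \cite{Guler}; see also \cite{BBDHV}.
Translating and rescaling it, and extending the operator by the identity on an
orthogonal complement, gives the following statement.

\begin{fact}\label{f_guler}
On every infinite-dimensional Hilbert space there are a maximally monotone $B$
with $0\in B0$ and a sequence $w^{k+1}=(\cI+B)^{-1}w^k$ such that $w^k\wk0$ and
$\|w^k\|\downarrow\ell\ge2$.
\end{fact}

\begin{proposition}[Infinite-dimensional range and kernel]\label{p_local}
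Let $\ran\cQ$ be closed, and let both $\ran\cQ$ and $N$ be infinite-dimensional.
There is $\cA$ satisfying Assumption~\ref{a_A} such that $(\cA,\cQ)$ is
admissible, every point has a neighborhood on which \eqref{lip} holds for some
constant, and some orbit satisfies $\|x^k\|\to\infty$.
\end{proposition}
\begin{proof}
The operator $S=\sqrt\cQ+\cP_N$ is self-adjoint and invertible, and
$\cQ=S\cP S$. If $\cT'$ is the resolvent of a pair $(\cA',\cP)$, then
$S^{-1}\cT'S$ is that of $(S\cA'S,\cQ)$. We may therefore assume that
$\cH=V\times N$ and $\cQ(u,v)=(u,0)$.

Take $B$ and $\{w^k\}$ on $V$ from Fact~\ref{f_guler}, put $M=\|w^0\|$, and let
$\{d_j\}_{j\ge1}$ be orthonormal in $N$. Define
\[
Gu=\sum_{j\ge1}j\,\big(\ip u{w^j}-1\big)^+d_j\qquad(u\in V).
\]
Since $w^j\wk0$, only finitely many terms are nonzero on any given ball of
radius $1/(2M)$. So $G$ is locally Lipschitz. For the same reason
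$m_j=\sum_k(\ip{w^k}{w^j}-1)^+$ is finite. Choose $\varepsilon_j>0$ with
$j\varepsilon_jM(M+m_j)\le2^{-j}$, and define the bounded operator
$\Lambda u=\sum_j\varepsilon_j\ip u{w^j}d_j$. Then
\[
\Lambda^*Gu=\sum_jj\varepsilon_j\big(\ip u{w^j}-1\big)^+w^j
\]
is monotone and $1$--Lipschitz, and $\sum_k\|\Lambda^*Gw^k\|\le1$.

Let $g(v)=\sum_j\varepsilon_j(v_j+v_j^2/(2j))$ if $v=\sum_jv_jd_j$ with all
$v_j\ge0$, and $g(v)=+\infty$ elsewhere on $N$. This function is proper, lower
semicontinuous and convex. Minimizing $g-\ip{\Lambda u}{\cdot}$ coordinatewise
shows that $\Lambda u\in\partial g(v)$ if and only if $v=Gu$. The operator
\[
\cA(u,v)=(Bu+\Lambda^*v)\times(\partial g(v)-\Lambda u)
\]
is the sum of a maximally monotone and a bounded skew operator, and $(0,0)$ is a
zero. Solving $(w,0)\in(\cA+\cQ)(u,v)$ gives
\[
\cT(w,v')=(Jw,GJw),\qquad J=(\cI+B+\Lambda^*G)^{-1}.
\]
As $J$ is nonexpansive on all of $V$, the pair is admissible and \eqref{lip}
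holds locally.

Let $(u^k,v^k)$ be the orbit of $(w^0,0)$. We have $u^{k+1}=Ju^k$ and
$w^{k+1}=J(w^k+\Lambda^*Gw^{k+1})$. Hence
\[
\|u^{k+1}-w^{k+1}\|\le\|u^k-w^k\|+\|\Lambda^*Gw^{k+1}\|,
\]
and so $\|u^k-w^k\|\le1$ for all $k$. It follows that
$\ip{u^k}{w^k}\ge\|w^k\|^2-\|w^k\|\ge2$. For $k\ge1$ this gives
$\|v^k\|\ge\ip{Gu^k}{d_k}\ge k$.
\end{proof}

\subsection{Classification of the metrics}
Call $\cT:\cH\to\cH$ \emph{convergent} if each of its orbits converges weakly to
a fixed point. Part (iii) below covers arbitrary metrics, and admissibility is
defined for them in the same way.

\begin{theorem}[Exact conditions on $\cQ$]\label{t_class}
\leavevmode

{\rm(i)} Let $\cQ\in\MS$. Every $\cT$ which satisfies Assumption~\ref{a_T} and
is bounded on bounded sets is convergent if and only if $\ran\cQ$ is closed.

{\rm(ii)} Let $\cQ\in\MS$. Every continuous $\cT$ which satisfies
Assumption~\ref{a_T} is convergent if and only if $\cQ$ is Fredholm or has
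finite rank. The same is true with `locally Lipschitz' or `norm-to-weak
continuous' in place of `continuous'.

{\rm(iii)} Let $\cQ\ne0$ be any bounded linear operator. The resolvent of every
admissible pair $(\cA,\cQ)$ satisfying Assumption~\ref{a_A} is convergent if and
only if $\cQ$ is self-adjoint, positive semi-definite and Fredholm.

{\rm(iv)} Let $\cQ\in\MS$ and $N\ne\{0\}$. Every $\cT$ which satisfies
\eqref{lip} and Assumption~\ref{a_T}-(i),(ii) is convergent if and only if $\cQ$
is compact. In that case the orbits converge strongly.
\end{theorem}
\begin{proof}
(i) Combine Theorem~\ref{t_fixed}-(b) with Proposition~\ref{p_linear}.

(ii) Sufficiency is Theorem~\ref{t_fixed}-(c). If $\cQ$ is neither Fredholm nor
of finite rank, then either its range is not closed, or its range is closed and
both its range and its kernel are infinite-dimensional.
Propositions~\ref{p_linear} and~\ref{p_local} give locally Lipschitz
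counterexamples in these two cases.

(iii) For $\cQ\in\MS$, combine Corollary~\ref{c_fred} with
Proposition~\ref{p_smooth}. For $\cQ\notin\MS$ we use \eqref{compress} with a
finite-dimensional $E$ and a linear monotone $B$ on $E$. Put
$\cQ_E=\cP_E\cQ|_E$. If $B+\cQ_E$ is invertible, the pair is admissible and
$\cT=(B+\cQ_E)^{-1}\cP_E\cQ$.

If $q=\ip{\cQ d}d<0$ for a unit vector $d$, take $E=\R d$ and $B=-(q/2)\cI$.
Then $\cT d=2d$. Otherwise $\cQ$ is positive semi-definite but not self-adjoint.
There is then a plane $E$ on which $\cQ_E=S+W$, with $S$ symmetric positive
semi-definite and $W\ne0$ skew. In dimension two,
$\det(S+tW)=\det S+t^2\det W$ and $\det W>0$. For $B=-W/2$ we obtain
\[
\det(\cT|_E)=\frac{\det S+\det W}{\det S+\frac14\det W}>1,
\]
so some orbit is unbounded.

(iv) Let $\cQ$ be compact. By \eqref{lip} and \eqref{fejer}, every orbit is
bounded and satisfies $x^{k+1}-x^k\to0$. As $\sqrt\cQ$ is compact, some
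subsequence $\{x^{k_i}\}$ is Cauchy for $\|\cdot\|_\cQ$. By \eqref{lip},
$x^{k_i+1}$ converges strongly to some $z$, and $\cT z=z$ by continuity. Now
\eqref{fejer} gives $\|x^k-z\|_\cQ\to0$, and \eqref{lip} gives $x^k\to z$.

If $\cQ$ is not compact, the spectral subspace $V$ of $[c,\infty[$ is
infinite-dimensional for some $c>0$. The operator $S=\sqrt\cQ|_V$ is invertible
on $V$. Take $B$ and $\{w^k\}$ on $V$ from Fact~\ref{f_guler}, and a unit vector
$d\in N$. Put
\[
\cT x=S^{-1}(\cI+B)^{-1}S\cP_Vx+\|S\cP_Vx\|\,d .
\]
Then $\cT0=0$, and \eqref{lip} holds because $\|S\cP_Vx\|\le\|x\|_\cQ$. Firm
nonexpansiveness of $(\cI+B)^{-1}$ gives
$\|\cT x-\cT x'\|_\cQ^2\le\ip{\cQ(x-x')}{\cT x-\cT x'}$, which is
Assumption~\ref{a_T}-(i) with $\alpha=1/2$. The orbit of $S^{-1}w^0$ is
$x^k=S^{-1}w^k+\|w^{k-1}\|d$ for $k\ge1$. It converges weakly to $\ell d$,
whereas $\cT(\ell d)=0$.
\end{proof}

\section{Application to the alternating direction method of multipliers}
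\label{s_admm}
Consider the problem of minimizing $f(u)+g(v)$ subject to $Au+Bv=c$. Here $f$
and $g$ are proper, lower semicontinuous and convex on Hilbert spaces $U$ and
$V$, and $A:U\to Y$ and $B:V\to Y$ are bounded linear maps into a Hilbert space
$Y$. For $\sigma>0$, the inexact ADMM reads
\begin{equation}\label{admm}
\left\lfloor
\begin{aligned}
e_1^k&\in\partial f(u^{k+1})+A^*\big(s^k+\sigma(Au^{k+1}+Bv^k-c)\big),\\
s^{k+1}&=s^k+\sigma(Au^{k+1}+Bv^k-c)+e_3^k,\\
e_2^k&\in\partial g(v^{k+1})+B^*\big(s^{k+1}+\sigma(Au^{k+1}+Bv^{k+1}-c)\big).
\end{aligned}
\right.
\end{equation}
Its interpretation as a proximal point method is well known \cite{EB,BS}. On
$\cH=U\times V\times Y$, put
\[
\cA(u,v,s)=\begin{bmatrix}\partial f(u)+A^*s\\ \partial g(v)+B^*s\\ c-Au-Bv\end{bmatrix},
\qquad
\cQ=\begin{bmatrix}0&0&0\\0&\sigma B^*B&B^*\\0&B&\sigma^{-1}\cI\end{bmatrix}.
\]
The operator $\cA$ is maximally monotone, and its zeros are the
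Karush--Kuhn--Tucker (KKT) points. Substitution shows that \eqref{admm} is the
iteration \eqref{km}, \eqref{ppa} with $\gamma_k=1$ and
$e^k=(e_1^k+A^*e_3^k,\ e_2^k+B^*e_3^k,\ e_3^k/\sigma)$. This change of errors is
a linear isomorphism.

\begin{corollary}[Convergence of \eqref{admm}]
Suppose that a KKT point exists. All sequences $\{(u^k,v^k,s^k)\}$ satisfying
\eqref{admm} with summable errors converge weakly if and only if both of the
following hold.

{\rm(i)} $F=f+\frac\sigma2\|A\cdot\|^2$ and $G=g+\frac\sigma2\|B\cdot\|^2$ are
coercive.

{\rm(ii)} Any two KKT points $(u,v,s)$ and $(u',v',s')$ with $Au=Au'$ satisfy
$(u,v)=(u',v')$.

\noindent In that case the limit is a KKT point.
\end{corollary}
\begin{proof}
By Theorem~\ref{t_res}, it suffices to identify (i) with the cone condition and
(ii) with injectivity. Fix a KKT point $(u^\star,v^\star,s^\star)$.

Recall that $F$ is coercive if and only if $0$ is interior to the domain of
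$F^*$ \cite[Proposition~14.16]{BC}, that is, $0\in\inte\ran\partial F$. Apply
Lemma~\ref{l_growth} to the pair $(\partial f+A^*s^\star,\sigma A^*A)$, using
$\ran\sqrt{A^*A}=\ran A^*$. It shows that three properties are equivalent: $F$
is coercive; $\ran\partial f\cup\ran A^*$ generates $U$ as a convex cone;
$\ran\partial F$ contains the sum of $\ran A^*$ and a ball about $0$. The same
holds for $G$.

We have $\cQ=C^*C$ with $C(u,v,s)=\sigma^{-1/2}(s+\sigma Bv)$. Hence
$\ran\sqrt\cQ=\ran C^*\subset\{0\}\times\ran B^*\times Y$. If $K(\cA,\cQ)=\cH$,
projecting onto $U$ and $V$ therefore gives (i). Conversely, the inclusion
$(e_1,e_2,e_3)\in(\cA+\cQ)(u,v,s)$ is the triangular system
\[
e_1+\sigma A^*(c-e_3)\in\partial F(u),\qquad s=\sigma(Au-c+e_3),\qquad
e_2-2B^*s\in\partial G(v).
\]
Under (i) it is solvable for all small $e_1,e_2$, so $K(\cA,\cQ)=\cH$.

If two KKT points have the same image under $\cQ$, then
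$s-s'=-\sigma B(v-v')=\sigma A(u-u')$. Monotonicity of $\partial f$ gives
$\ip{s-s'}{A(u-u')}\le0$. So $s=s'$ and $Au=Au'$, and under (ii) the two points
coincide. Conversely, suppose that two KKT points violate (ii). The KKT points
are the saddle points of the Lagrangian and form a product set, so $(u',v',s)$
is also one. Since $Bv=Bv'$, it has the same image under $\cQ$ as $(u,v,s)$, and
injectivity fails.
\end{proof}

\section{Concluding remarks}
The regularity needed for convergence in the whole space depends on the spectrum
of the metric near zero. For a Fredholm metric, continuity can replace
\eqref{lip}, and well-defined resolvents need no regularity at all. For every
other nonzero metric, even the proximal iteration of a smooth strictly convex
function can diverge.

The necessity in Theorem~\ref{t_res} concerns convergence under all summable
errors. The exact orbits of a particular pair may converge without the cone
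condition, for instance when \eqref{lip} holds. The theorem shows that such
convergence is then destroyed by a suitable summable perturbation.

\end{document}
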